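\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Last-Iterate Convergence Rate of \\ Anchored Gradient Descent Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that the last iterate of Anchored Gradient Descent Ascent has squared gradient norm $\mathcal{O}(1/t)$ on smooth convex-concave min-max problems. Earlier proofs first bound the iterates and then solve a perturbed contraction recurrence. We replace both stages with one explicit potential, which is shown to be nonincreasing by expanding squares. The argument covers the full parameter range of the theorem of Surina et al.\ and gives a smaller constant.
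\end{abstract}

\section{Introduction}
This paper concerns the saddle point problem
\[
\min_x \max_y L(x,y),
\]
with $L$ smooth, convex in $x\in\mathbb{R}^n$ and concave in $y\in\mathbb{R}^m$. The most direct method, Gradient Descent Ascent (GDA), can fail to converge even when $L$ is bilinear. The classical remedies add a look-ahead gradient \citep{korpelevich} or reuse a past one \citep{popov}. Anchored GDA \citep{ryu} keeps the plain gradient step and, following \citet{halpern}, adds a vanishing pull toward the starting point.

\citet{ryu} bounded the squared gradient norm at the last iterate by $\mathcal{O}(1/t^{2-2p})$ for $p\in(1/2,1)$. \citet{surina} reached $\mathcal{O}(1/t)$ with a family of schedules indexed by $\gamma\ge2$. They bound the iterates by one induction, derive a recurrence for the step lengths, estimate its coefficients (the details are in a Lean file), and solve it by a second induction. \citet{caizheng} extended this argument to monotone inclusions, and \citet{kim} adapted it to smaller step sizes for stochastic problems. The simplest proof we know of is that of \citet[Theorem~1]{chen}, who treats $\gamma=4$ and reports that the result first appeared in an earlier dissertation. It tracks a regularized residual in place of the step length, which lightens the algebra. It still needs an induction to bound the iterates and a separate lemma to solve the recurrence.

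This raises a question: \emph{can the rate be proved without bounding the iterates and without solving a recurrence?} We show that it can, for every $\gamma\ge2$. The squared norm of Chen's residual, suitably scaled, minus a fixed multiple of the squared distance to the anchor, never increases. The rate follows from this fact in a few lines. Section~\ref{sec:note} records which ingredients come from earlier work.

\section{Preliminaries}\label{sec:prelim}
We work in the setting of \citet{surina}.

\paragraph{Notation.} Points of $\mathcal{Z}=\mathbb{R}^n\times\mathbb{R}^m$ are written $z=(x,y)$, the norm is Euclidean, and
\[
G(z)=(\nabla_xL(z),-\nabla_yL(z)).
\]

\paragraph{Assumptions.} Only the following properties of $G$ are used.
\begin{enumerate}
\item \textit{Monotonicity}: $\langle G(z)-G(z'),z-z'\rangle\ge0$ for all $z,z'\in\mathcal{Z}$.
\item \textit{Smoothness}: $G$ is $K$-Lipschitz for some $K>0$.
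\item \textit{Solvability}: $G(z^\star)=0$ for some $z^\star\in\mathcal{Z}$.
\end{enumerate}

\paragraph{Algorithm.} Given $z_0\in\mathcal{Z}$, step sizes $\alpha_t$ and anchoring weights $\beta_t$, Anchored GDA computes
\[
z_{t+1}=z_t-\alpha_tG(z_t)+\beta_t(z_0-z_t),\qquad t\ge0.
\]

\section{Main Result}
Fix a real number $\gamma\ge2$ and take the schedules of \citet{surina},
\[
\alpha_t=\frac{1}{K\sqrt{t+\gamma}},\qquad \beta_t=\frac{\gamma}{t+\gamma}.
\]

\begin{theorem}[Last-Iterate Convergence]\label{thm:main}
Let $G$ satisfy the assumptions of Section~\ref{sec:prelim}, let $z^\star$ be any zero of $G$, and put $R=\|z_0-z^\star\|$. Then for every $t\ge0$,
\[
\|G(z_t)\|^2\le\frac{c_\gamma^2K^2R^2}{t+\gamma-1},
\qquad\text{where}\quad c_\gamma=\gamma+\sqrt{\tfrac32\gamma-1}\le2\gamma .
\]
\end{theorem}

\noindent Theorem~3.1 of \citet{surina} asserts the bound $K^2(E+\gamma D)^2/t$ for $t\ge1$, with $D=(\sqrt{12}+1)R$ and a certain $E\ge0$. It follows from Theorem~\ref{thm:main}, because $c_\gamma R\le\gamma D$. For $\gamma=4$ we get $c_4=4+\sqrt5$, where \citet{chen} has $24$. Appendix~\ref{app:lower} shows that $c_\gamma$ cannot be replaced by anything below $\gamma$.

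The proof has two steps:
\begin{itemize}
\item \textit{A nonincreasing potential:} we compare two consecutive iterates. The solution $z^\star$ plays no role here.
\item \textit{The convergence rate:} we compare the last iterate with $z^\star$.
\end{itemize}

As in the earlier proofs, the change of parameters from one iteration to the next produces an error term proportional to $z_t-z_0$. Those proofs estimate this term by its norm. They therefore need bounded iterates, and then a recurrence to accumulate the errors. We keep its inner product with the step $z_{t+1}-z_t$. To first order this is a multiple of the increment of $\|z_t-z_0\|^2$, so it can be absorbed into the potential.

\subsection{Step 1: A Nonincreasing Potential}
Replacing $G$ by $G(z_0+\cdot)/K$ and translating all points by $-z_0$, we may assume that $z_0=0$ and $K=1$. Define
\[
g_t=G(z_t),\qquad u_t=\sqrt{t+\gamma-1}\,g_t+\gamma z_t,\qquad
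V_t=\|u_t\|^2-\frac\gamma2\|z_t\|^2 .
\]

\begin{lemma}\label{lem:potential}
For every $t\ge0$, we have $V_{t+1}\le V_t$.
\end{lemma}

\begin{proof}
Put $d=z_{t+1}-z_t$, $s=t+\gamma$ and $r=\sqrt{s(s-1)}$. The update rule reads $\sqrt s\,g_t=-sd-\gamma z_t$. Substituting it into the definitions of $u_{t+1}$ and $u_t$ gives
\begin{equation}\label{eq:identities}
u_{t+1}=\sqrt s\,(g_{t+1}-g_t)-td,\qquad u_t=w-rd,
\end{equation}
where $w=(1-r/s)\gamma z_t$. Note that $\gamma z_t=(s+r)w$, since $s^2-r^2=s$.

Square the first identity. The cross term is nonpositive by monotonicity, so smoothness and $t^2\le s(s-2)$ give
\begin{equation}\label{eq:contraction}
\|u_{t+1}\|^2\le(s+t^2)\|d\|^2\le r^2\|d\|^2 .
\end{equation}
Hence
\begin{align*}
V_t-V_{t+1}
&=\|u_t\|^2-\|u_{t+1}\|^2+\gamma\langle z_t,d\rangle+\frac\gamma2\|d\|^2\\
&\ge\|w-rd\|^2-r^2\|d\|^2+(s+r)\langle w,d\rangle+\|d\|^2\\
&=\|w\|^2+(s-r)\langle w,d\rangle+\|d\|^2 .
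\end{align*}
The last expression is nonnegative because $0\le s-r\le1$.
\end{proof}

\subsection{Step 2: Last-Iterate Convergence}
It remains to read off the gradient norm from the potential.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h=\sqrt{t+\gamma-1}\,g_t$ and $\rho=\min\{R,\|z_t\|\}$. Monotonicity gives $\langle h,z_t\rangle\ge\langle h,z^\star\rangle$. Applying Cauchy--Schwarz with the shorter of $z_t$ and $z^\star$, we get $\langle h,z_t\rangle\ge-\rho\|h\|$. Therefore
\begin{equation}\label{eq:lower}
V_t=\|h\|^2+2\gamma\langle h,z_t\rangle+\Big(\gamma^2-\frac\gamma2\Big)\|z_t\|^2
\ge\big(\|h\|-\gamma\rho\big)^2-\frac\gamma2\rho^2 .
\end{equation}
By Lemma~\ref{lem:potential} and smoothness, $V_t\le V_0=(\gamma-1)\|g_0\|^2\le(\gamma-1)R^2$. As $0\le\rho\le R$, we conclude that
\[
\|h\|\le\gamma R+\sqrt{(\gamma-1)R^2+\tfrac\gamma2R^2}=c_\gamma R. \qedhere
\]
\end{proof}

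\section{Note on Prior Ideas and Verification}\label{sec:note}
The $\mathcal{O}(1/t)$ rate is due to \citet{surina} and \citet{chen}. The norm of $u_t/(t+\gamma-1)$ is the residual tracked by Chen, and the first inequality in \eqref{eq:contraction} is the standard contraction estimate used in both papers.

Potentials built from $\|G(z_t)\|^2$ and $\langle G(z_t),z_t-z_0\rangle$, with one comparison to $z^\star$ at the end, are familiar from Halpern iteration and anchored extragradient methods \citep{diakonikolas,yoon}. For the flow $\dot z=-G(z)-\lambda(\tau)(z-z_0)$, the energy of \citet{suh} contains a weighted copy of $\|G(z)+\lambda(z-z_0)\|^2+\dot\lambda\|z-z_0\|^2$. Our $V_t/(t+\gamma)$ is a discrete counterpart of that expression, with $\tau=2\sqrt{t+\gamma}$ and $\lambda=2\gamma/\tau$, which explains the coefficient $\gamma/2$. What we add is Lemma~\ref{lem:potential}: the potential $V_t$ is nonincreasing along the explicit iteration itself, with no discretization error left to control.

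This paper was produced by an AI system, and its proofs have not been checked in a proof assistant. The proof of Theorem~\ref{thm:main} relies on no cited result and on neither appendix.

\appendix
\section{A Lower Bound for the Constant}\label{app:lower}
We use a standard Huber-type example. Fix $T\ge1$ and $R>0$, and put $b=\sqrt{T+\gamma-1}$ and $\varepsilon=\gamma R/(\gamma+b)$, so that $R-\varepsilon=\varepsilon b/\gamma$. On $\mathbb{R}\times\mathbb{R}$, let $L(x,y)=f(x)$ with $f'(x)=\max\{x-R,-\varepsilon\}$, and start at $z_0=0$. The assumptions hold with $K=1$ and $z^\star=(R,0)$. If $t<T$ and $x_t\le R-\varepsilon$, then $f'(x_t)=-\varepsilon$ and
\[
x_{t+1}=(1-\beta_t)x_t+\beta_t\frac{\varepsilon\sqrt{t+\gamma}}{\gamma}\le R-\varepsilon .
\]
By induction $x_T\le R-\varepsilon$, so $b\|G(z_T)\|=\gamma Rb/(\gamma+b)$, which tends to $\gamma R$ as $T\to\infty$. The best possible constant in Theorem~\ref{thm:main} therefore lies between $\gamma$ and $c_\gamma=\gamma+\mathcal{O}(\sqrt\gamma)$.

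\section{The Proximal Version}\label{app:prox}
The same potential handles the setting of \citet{caizheng}. Let $A$ be maximally monotone, replace the third assumption by $0\in G(z^\star)+A(z^\star)$, and iterate
\[
z_{t+1}=(I+\alpha_tA)^{-1}\big(z_t-\alpha_tG(z_t)+\beta_t(z_0-z_t)\big).
\]
Normalize as before, rescaling $A$ along with $G$. As in \citet{coz} and \citet{caizheng}, write the update as $\sqrt s\,(g_t+a_{t+1})=-sd-\gamma z_t$ with $a_{t+1}\in A(z_{t+1})$. For $t\ge1$, define $u_t$, $V_t$ and $h$ with $g_t+a_t$ in place of $g_t$.

The first identity in \eqref{eq:identities}, and hence \eqref{eq:contraction}, holds exactly as written for all $t\ge0$. For $t\ge1$, the second identity holds with
\[
w=\frac{\gamma z_t}{s+r}-\sqrt{s-1}\,(a_{t+1}-a_t).
\]
Monotonicity of $A$ gives $\gamma\langle z_t,d\rangle\ge(s+r)\langle w,d\rangle$, which is all that the last display in the proof of Lemma~\ref{lem:potential} requires. Thus $V_t\le V_1$ for $t\ge1$, and $V_1\le\frac\gamma2\|z_1\|^2$ by the first inequality in \eqref{eq:contraction} at $t=0$.

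The resolvent $(I+\alpha_0A)^{-1}$ is nonexpansive and maps $z^\star-\alpha_0G(z^\star)$ to $z^\star$. Therefore
\[
\|z_1-z^\star\|^2\le\|z^\star-\alpha_0(G(z^\star)-g_0)\|^2\le(1+1/\gamma)R^2,
\]
and so $\|z_1\|^2\le(1+\sqrt{3/2})^2R^2\le5R^2$. Finally, \eqref{eq:lower} holds because $G+A$ is monotone. Undoing the normalization, we obtain for all $t\ge1$
\[
\operatorname{dist}\big(0,\,G(z_t)+A(z_t)\big)\le\frac{(\gamma+\sqrt{3\gamma})KR}{\sqrt{t+\gamma-1}} .
\]
This is Theorem~1 of \citet{caizheng} with $\gamma+\sqrt{3\gamma}$ in place of $25(\sqrt{12}+1)\gamma$.

\end{document}
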